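# Sharp Hölder exponents for solution maps of generalized vector variational inequalities with operators of finite rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the solution of a generalized vector variational inequality depends on the constraint set, measured in the Hausdorff distance. The classical Hölder exponent is $1/2$. Suppose that the inequality must hold for every element of $T(x)$, and that each $T(x)$ spans at most $k$ dimensions, where $2\le k<n$. On sets of positive measure in $\mathbb R^n$, the supremum of the possible exponents is then $k/(k+1)$, and it is not attained. For $n\le 2k$, the same holds on every convex body if discontinuous operators are admitted. For every $n\ge3$, two continuous branches suffice to exceed $1/2$ on a convex body. No bounded number of branches does so on a ball of an infinite-dimensional space. We also find the largest Hausdorff dimension of a set admitting a given exponent in $[k/(k+1),1)$.

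**Keywords:** generalized vector variational inequality; solution mapping; Hölder continuity; nonlinear scalarization; Hausdorff dimension

## 1 Introduction

The exponent $1/2$ appears throughout the stability theory of problems with moving constraints. Daniel [1] obtained it for the metric projection as a function of the convex set; see also Attouch and Wets [2]. Yen [3] proved the corresponding result for strongly monotone variational inequalities, and the same exponent is used in recent work such as [4]. Lipschitz estimates are known for special perturbations, for instance of polyhedra [5], or for a stronger metric on sets [6].

Anh and Khanh [7, 8] treated equilibrium and quasi-equilibrium problems under a monotonicity condition of arbitrary order $\beta>0$. Chen [9] formulated this condition through the Gerstewitz function $\xi_q$. Wangkeeree and Preechasilp [10] extended it to set-valued mappings by taking the infimum of $\xi_q$ over each value. For quasi-variational inequalities with constraints that are Lipschitz in the parameter, their Theorem 4.1 gives the exponent $1/\beta$.

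This improves on $1/2$ only if $\beta<2$, and it is not clear when such orders occur. The closest result that we know is due to Tabor, Tabor and Żołdak [11]: strongly midquasiconvex functions of order below $2$ do not exist on convex sets of dimension greater than one. On the other hand, the operator whose values consist of all $n$ coordinate functionals of $\mathbb R^n$ satisfies the condition of [10] with $\beta=1$. The size of the values therefore matters.

**Question** If each value of the operator spans at most $k$ dimensions, what is the best Hölder exponent that the solution mapping can have?

For $2\le k<n$ and sets of positive measure in $\mathbb R^n$, the possible exponents are exactly those below $k/(k+1)$ (Theorem 3.4). If $n\le2k$, they all occur on every convex body, with a possibly discontinuous operator. The upper bound assumes no monotonicity, continuity or measurability, so it limits every sufficient condition for this kind of stability. All our examples satisfy the monotonicity condition of [10].

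We further show that two continuous branches beat $1/2$ on convex bodies of every dimension $n\ge3$ (Theorem 3.6), and that this fails in infinite dimensions (Proposition 3.7). For exponents in $[k/(k+1),1)$ we determine the largest possible dimension of the domain (Theorem 3.9). To our knowledge, these effects of set-valuedness have not been studied before.

Several techniques have precedents. Anisotropic boxes in the space of point-line pairs are used by Cohen, Pohoata and Zakharov [12]. Our endpoint estimate is analogous to the borderline Sard theorem of Bates [13]. Distributing scales cyclically among coordinates comes from Assouad [14]. The series in Lemma 3.5 is modeled on the oscillations of Nash [15], and is related to rough vertical curves in the Heisenberg group [16]. No theorem from these five works is used.

Section 2 contains the definitions and two reductions, Section 3 the main results, and Section 4 two applications.

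## 2 Preliminaries

Let $X$ and $Y\neq\{0\}$ be real normed spaces, let $C\subset Y$ be a pointed closed convex cone, and fix $q\in\operatorname{int}C$. The function $\xi_q(z)=\min\{r:z\in rq-C\}$ is Lipschitz with some constant $L$. Moreover, $\xi_q(rq)=r$, and $\xi_q(z)\ge0$ if and only if $z\notin-\operatorname{int}C$; see [10, Section 2].

Throughout, $E\subset X$ is **bounded**, and $T$ assigns to each $x\in E$ a nonempty set of bounded linear maps from $X$ to $Y$. For a nonempty compact convex set $K\subset X$, put
$$S(K):=\{x\in K\cap E:\ \langle T(x),y-x\rangle\subset Y\setminus(-\operatorname{int}C)\ \ \forall y\in K\}.$$
Let $H$ denote the Hausdorff distance, and set
$$\psi(x,y):=\inf_{z\in\langle T(x),y-x\rangle}\xi_q(z),\qquad \Theta(x,y):=d(\psi(x,y),\mathbb R_+)+d(\psi(y,x),\mathbb R_+).$$

**Definition 2.1** Let $\alpha,\beta>0$. The operator $T$

(A) has *rank at most $k$* if $\dim\operatorname{span}T(x)\le k$ for all $x\in E$;

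(B) is *$\alpha$-stable* if, for some $c$, we have $\|x-x'\|\le cH(K,K')^\alpha$ for all $K,K'$ and all $x\in S(K)$, $x'\in S(K')$;

(C) is *$\beta$-monotone* if, for some $h>0$, we have $\Theta(x,y)\ge h\|x-y\|^\beta$ for all $x,y\in E$.

Property (C) is condition (iv′) of [10, Theorem 4.1]. As in [10], stability concerns solutions whenever they exist. Since $E$ is bounded, (B) persists when $\alpha$ decreases.

**Lemma 2.2**

(a) *A bounded $\beta$-monotone operator is $1/\beta$-stable.*

(b) *If $T$ is $1/\beta$-stable and has rank at most $k$, there are $h>0$ and subspaces $V(x)$ of codimension at most $k$ such that*
$$h\|x-y\|^\beta\le d(x-y,V(x))+d(x-y,V(y)),\qquad x,y\in E.\tag{1}$$

*Proof* (a) This is the argument of [10]. Let $M$ bound $T$, and let $x\in S(K)$, $x'\in S(K')$. Comparing $x'$ with a nearest point of $K$ gives $\psi(x,x')\ge-LMH(K,K')$. By symmetry, $\Theta(x,x')\le2LMH(K,K')$.

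(b) Choose $y^*\in Y^*$ positive on $\operatorname{int}C$, and let $V(x)=\bigcap_{A\in T(x)}\ker(y^*\circ A)$. For $v\in V(x)$ and $v'\in V(y)$ we have $x\in S([x,x+v])$ and $y\in S([y+v',y])$. The Hausdorff distance between these segments is at most $\|x+v-y\|+\|y+v'-x\|$. Apply stability and take the infimum over $v,v'$. □

In $\mathbb R^n$ with $1\le k<n$, put $m=n-k$ and write $x=(s_x,t_x)\in\mathbb R^m\times\mathbb R^k$. We use $|\cdot|$ for the Euclidean norm of vectors and matrices, and $\max(u)$ for the largest coordinate of $u$. For a pair of points, $\Delta$ denotes the value at the first point minus the value at the second.

A field $x\mapsto P_x$ of $k\times m$ matrices defines an operator $T_P(x)=\{T_1(x),\dots,T_k(x)\}$ with $k$ linearly independent branches:
$$\langle T_i(x),(s,t)\rangle=(P_xs-t)_i\,q .$$
With $\Phi=\Delta P\Delta s$ and $\omega=\Delta t-P_y\Delta s$, we have
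$$\Theta(x,y)=\max_i(\Phi_i-\omega_i)^++\max_i\omega_i^+\ \ge\ \max\{\max(\Phi),\ \|\omega\|_\infty-\|\Phi\|_\infty\}.\tag{2}$$

**Lemma 2.3** *Let $\beta\ge1$ and let $Z\subset\mathbb R^m$ be bounded. Suppose that $P$ is bounded, depends only on $s\in Z$, and satisfies*
$$\max(\Delta P\Delta s)\ge h|\Delta s|^\beta\tag{3}$$
*for some $h>0$. Then $T_P$ is $\beta$-monotone on $Z\times[0,1]^k$.*

*Proof* For a large constant $R$, the second bound in (2) is at least a fixed multiple of $|x-y|$ when $|\Delta t|\ge R|\Delta s|$. Otherwise use the first bound and (3). □

## 3 Main results

We begin with the upper bound. For $1<\beta<2$, put $\theta=\beta-1$ and
$$Q_1:=k\beta+km\theta,\qquad Q_2:=\frac{Q_1+m\theta}{\beta}=k+(k+1)m\Big(1-\frac1\beta\Big).$$
Suppose for the moment that $E\subset\mathbb R^n$ carries a bounded matrix field $P$ with
$$h|x-y|^\beta\le|\Delta t-P_x\Delta s|+|\Delta t-P_y\Delta s|,\qquad x,y\in E.\tag{4}$$
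Identify an affine map $\ell(s)=As+b$ with $(A,b)\in\mathbb R^{k\times m}\times\mathbb R^k$. Call $x\in E$ *$r$-close* to $\ell$ if
$$|P_x-A|<r^\theta\quad\text{and}\quad|t_x-\ell(s_x)|<r^\beta .$$
For two such points, (4) gives $h|x-y|^\beta\le4r^\beta+2r^\theta|x-y|$. Since $\beta>1$, there is $c_0$ such that
$$x,y\text{ are $r$-close to the same }\ell\ \Longrightarrow\ |x-y|\le c_0r.\tag{5}$$

Let $\mathcal L_r$ consist of the maps whose $A$ has entries in $n^{-1}r^\theta\mathbb Z$ and whose $b$ has entries in $n^{-1}r^\beta\mathbb Z$. The *cell* of $\ell\in\mathcal L_r$ is the set of points $r$-close to $\ell$. Rounding first $A$ and then $b$ shows that the cells cover $E$. For $r\le1$, only $O(r^{-Q_1})$ cells are nonempty. Call a cell *$\varepsilon$-wide* if it contains $x,y$ with $|s_x-s_y|>\varepsilon r$.

**Lemma 3.1** *Under (4), for each $\varepsilon\in(0,1)$ the number of $\varepsilon$-wide cells is $o(r^{-Q_1})$ as $r\to0$.*

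*Proof* Let $U_r$ be the set of all affine maps to which some point of $E$ is $r$-close. These sets are open and bounded, and they increase with $r$. Constants below may depend on $\varepsilon$, but not on $r$ or on the cell.

Step 1: Near each wide cell there is an affine map far from all points of $E$.

Let $x,y$ lie in the cell of $\ell=(A,b)$, with $|\Delta s|>\varepsilon r$. The affine map $\ell_*$ through $x$ with slope
$$A_*=A+(\Delta t-A\Delta s)\Delta s^{\mathsf T}/|\Delta s|^2$$
also passes through $y$. With $R=1+2/\varepsilon$, both $|A_*-P_x|$ and $|A_*-P_y|$ are less than $Rr^\theta$. For an integer $N$, define $\rho$ by $N\rho^\theta=Rr^\theta$, and put $A_i=P_x+\frac iN(A_*-P_x)$.

Start with $z_0=x$. Given $z_{i-1}$, where $i\le N$, let $\ell_i$ have slope $A_i$ and pass through $z_{i-1}$. If $\ell_i\notin U_\rho$, stop. Otherwise choose $z_i\in E$ that is $\rho$-close to $\ell_i$.

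The point $z_{i-1}$ is always $2^{1/\theta}\rho$-close to $\ell_i$. Hence $|z_i-z_{i-1}|\le c_1\rho$, where $c_1=2^{1/\theta}c_0$. For $g(z)=t_z-\ell_*(s_z)$, it follows that
$$|g(z_i)-g(z_{i-1})|\le\rho^\beta+|A_i-A_*|\,c_1\rho\le(1+c_1N)\rho^\beta.$$
All points of the chain therefore satisfy
$$|z_i-x|\le c_1N\rho,\qquad |g(z_i)|\le(1+c_1)N^2\rho^\beta.$$
Since $\theta<1$, both $N\rho/r=R^{1/\theta}N^{1-1/\theta}$ and $N^2\rho^\beta/r^\beta=RN\rho/r$ tend to zero as $N\to\infty$. Put $\sigma=\varepsilon/(2+c_0)$, and fix $N$, independently of $r$, so that
$$\rho<\sigma r,\qquad |z_i-x|<\sigma r,\qquad |g(z_i)|<(\sigma r)^\beta.\tag{6}$$

Run the same procedure from $y$. If both chains completed $N$ steps, their endpoints would be $\sigma r$-close to $\ell_*$. Then (5) would give $|x-y|\le(2+c_0)\sigma r=\varepsilon r$, a contradiction.

Thus one chain stops. We obtain $z\in E$ and a map $\ell'\notin U_\rho$ through $z$ whose slope $A'$ satisfies $|P_z-A'|<2\rho^\theta$. By (6) and $|A_*-A|\le 2r^\theta/\varepsilon$, the point $z$ is $O(r)$-close to $\ell$.

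Step 2: We enlarge $\ell'$ to a set of measure comparable to $r^{Q_1}$.

Put $\rho_1=3^{1/\theta}\rho$, $c_2=3^{1/\theta}c_0$ and $\kappa^\theta=\rho^\theta/(2+c_2)$. Let
$$B_\ell=\{\ell''=(A'',b''):\ |A''-A'|<\kappa^\theta,\ |\ell''(s_z)-t_z|<\kappa^\beta\}.$$
Its Lebesgue measure is a fixed positive multiple of $r^{Q_1}$, and $z$ is $\rho_1$-close to each of its members.

Suppose that some $w\in E$ is $\kappa$-close to some $\ell''\in B_\ell$. Then $|w-z|\le c_2\rho$ by (5), so
$$|P_w-A'|<2\kappa^\theta\le\rho^\theta,\qquad |t_w-\ell'(s_w)|<2\kappa^\beta+c_2\rho\kappa^\theta\le\rho^\beta.$$
This contradicts $\ell'\notin U_\rho$. Hence $B_\ell\subset U_{\rho_1}\setminus U_\kappa$.

Step 3: The sets $B_\ell$ have bounded overlap.

Let $\ell''\in B_\ell\cap B_{\tilde\ell}$, with associated points $z,\tilde z$. Then $|z-\tilde z|=O(r)$ by (5). The point $\tilde z$ is $O(r)$-close to both $\ell''$ and $\tilde\ell$. So $\ell''-\tilde\ell$ has slope $O(r^\theta)$ and value $O(r^\beta)$ at $s_{\tilde z}$, hence also at $s_z$. Thus $z$ is $O(r)$-close to $\tilde\ell$. For fixed $z$, this leaves $O(1)$ choices of $\tilde\ell\in\mathcal L_r$.

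The number of wide cells is therefore $O\big(r^{-Q_1}(\operatorname{vol}U_{\rho_1}-\operatorname{vol}U_\kappa)\big)$. Both volumes tend to the same finite limit as $r\to0$. □

**Theorem 3.2** *Let $1\le k<n$ and $1<\beta<2$. If $E\subset\mathbb R^n$ carries a $1/\beta$-stable operator of rank at most $k$, then its Hausdorff measures satisfy*
$$\mathcal H^{Q_1}(E)=\mathcal H^{Q_2}(E)=0 .$$

*Proof* In (1), replace each $V(x)$ by a subspace of it of dimension $m$. By choosing a maximal minor of a basis, we can write this subspace, after permuting coordinates, as the graph of a matrix with entries in $[-1,1]$. Splitting $E$ into finitely many parts, we may assume (4).

Consider a cell whose $s$-projection has diameter at most $\eta r$, where $r^\theta\le\eta$. It lies within $r^\beta$ of an affine graph of bounded slope. So it has diameter $O(\eta r)$, and it can be covered by $O(\eta^mr^{-m\theta})$ sets of diameter $O(r^\beta)$.

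Use $\eta=c_0$ for the $\varepsilon$-wide cells and $\eta=\varepsilon$ for the others, and let $r\to0$. Lemma 3.1 gives $\mathcal H^{Q_1}(E)=O(\varepsilon^{Q_1})$ and $\mathcal H^{Q_2}(E)=O(\varepsilon^m)$, with constants independent of $\varepsilon$. □

For $k=1$ we have $Q_2<n$. Hence no single-valued operator beats $1/2$ on a set of positive measure in dimension $n\ge2$.

We turn to the constructions. The next lemma handles pairs of points in adjacent cubes of a grid.

**Lemma 3.3** *Let $k\ge2$ and $m\le k$. There is a bounded map $J:\mathbb Z^m\to\mathbb R^{k\times m}$ such that*
$$\max\big((J(d)-J(d'))v\big)\ge|v|$$
*whenever $\|d-d'\|_\infty=1$ and $(d_l-d_l')v_l\ge0$ for all $l$.*

*Proof* Fix $l$. Let $c\in\mathbb R^k$ have positive coordinates, and let $\langle c,w\rangle>0$. Since $m\le k$, there is a linear map $N:\mathbb R^m\to c^\perp$ with kernel $\mathbb Re_l$. Put $Mv=v_lw\pm Nv$.

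Suppose that $v_l\ge0$ and $Mv\le0$ coordinatewise. Then $0\ge\langle c,Mv\rangle=v_l\langle c,w\rangle\ge0$. This forces $v_l=0$ and $Mv=0$, and so $v=0$. By compactness, there is $\mu>0$ with $\max(Mv)\ge\mu|v|$ whenever $v_l\ge0$.

Apply this, with both signs, to $w=e_1-e_2$, $c=(2,1,\dots,1)$, and to $w=e_2-e_1$, $c=(1,2,1,\dots,1)$. The four resulting matrices sum to zero. They are therefore the successive increments of a $4$-periodic map $J_l:\mathbb Z\to\mathbb R^{k\times m}$. We may use one $\mu$ for all of these matrices and all $l$.

Set $J(d)=\sum_lR^lJ_l(d_l)$. If $l$ is the largest index with $d_l\ne d'_l$, the quantity to be estimated is at least $(\mu R^l-O(R^{l-1}))|v|$. A large $R$ finishes the proof. □

**Theorem 3.4** *Let $2\le k<n$.*

(a) *If $E\subset\mathbb R^n$ has positive outer Lebesgue measure and carries an $\alpha$-stable operator of rank at most $k$, then $\alpha<k/(k+1)$.*

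(b) *Some compact set of positive measure in $\mathbb R^n$ carries an operator with $k$ continuous branches that is $\beta$-monotone for every $\beta>1+1/k$. This operator is $\alpha$-stable for every $\alpha<k/(k+1)$.*

(c) *If $n\le2k$, every convex body in $\mathbb R^n$ carries an operator with $k$ bounded, possibly discontinuous, branches that has the same monotonicity and stability properties.*

*Proof* For $\beta=1+1/k<2$ we have $Q_2=n$, so (a) follows from Theorem 3.2. We prove (b) and (c) together by verifying (3).

Step 1: The domain. Let $a_j=2^{-j(j+1)}$. Each $s\in[0,1)^m$ has a standard expansion $s=\sum_{j\ge1}a_jd_j$, with digits $d_j\in\{0,\dots,4^j-1\}^m$.

For (c), take $Z=[0,1)^m$ and $J$ from Lemma 3.3. This suffices, since a convex body fits in $Z\times[0,1]^k$ after translation and dilation.

For (b), take $J=0$, and let $Z$ consist of the points with
$$\|d_j\|_\infty+1\le(1-(j+1)^{-2})4^j\quad\text{for all }j.$$
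This set is compact, and the digits are continuous on it. Its measure is at least $\prod_j(1-(j+1)^{-2}-4^{-j})^m>0$.

Step 2: One digit. Let $i(j)\in\{1,\dots,k\}$ be congruent to $j$ modulo $k$. Put $\gamma=\sup|J|$, $\Gamma=2\sqrt m(1+2\gamma)$, and
$$F_j(d)=\Gamma(j+2)^2e_{i(j)}d^{\mathsf T}+J(d).$$
We claim that if two points of $Z$ first differ at digit $j$, then
$$\max(\Delta F_j\,\Delta s)\ge|\Delta s|.\tag{7}$$
Write $\Delta s=a_jv$, where $v=\Delta d_j+\zeta$ and $\|\zeta\|_\infty\le1$. Let $p=\|\Delta d_j\|_\infty$. All products $(\Delta d_j)_lv_l$ are nonnegative, so
$$\langle\Delta d_j,v\rangle\ge p(p-\|\zeta\|_\infty)\ge0,\qquad |v|\le2\sqrt m\,p.$$
In case (b), $\|\zeta\|_\infty\le1-(j+2)^{-2}$. In that case, and also whenever $p\ge2$, we get
$$\Gamma(j+2)^2\langle\Delta d_j,v\rangle\ge(1+2\gamma)|v|,$$
and coordinate $i(j)$ gives (7). In the remaining case, (c) with $p=1$, the first term of $F_j$ contributes nonnegatively and Lemma 3.3 gives (7).

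Step 3: Summation. Let $G_j$ be the diagonal $k\times k$ matrix with entry $4^{-j}$ in position $i(j)$ and $1$ in the other diagonal positions. For small $\varepsilon\in(0,1)$, define
$$D_0=I,\qquad D_j=\varepsilon(j+2)^{-2}D_{j-1}G_j,\qquad P_s=\sum_{j\ge1}D_jF_j(d_j).$$
For $p>j\ge0$ we have $|D_j^{-1}D_pF_p(d_p)|\le\varepsilon^{p-j}(\Gamma\sqrt m+\gamma)$. Thus the series converges uniformly, $P$ is bounded, and $P$ is continuous in case (b).

Choose $\varepsilon$ so that $4(\Gamma\sqrt m+\gamma)\varepsilon\le1-\varepsilon$. For a pair first differing at digit $j$, we then have $|D_j^{-1}\Delta P-\Delta F_j|\le\frac12$. By (7), some coordinate of $D_j^{-1}\Delta P\Delta s$ is at least $|\Delta s|/2$.

Each diagonal entry of $D_j$ equals $2^{-j^2/k+O(j\log(j+2))}$, while $|\Delta s|\le\sqrt m\,2^{-j(j-1)}$. Hence (3) holds for each $\beta>1+1/k$. Lemmas 2.3 and 2.2(a) complete the proof. □

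To treat convex bodies of every dimension with continuous operators, we replace digits by oscillations. For a pair of points, $\bar f$ denotes the mean of the two values of $f$.

**Lemma 3.5** *Let $\nu\ge1$ be an integer and $\beta=2-1/(13\nu)$. There are continuous maps $v,w:\mathbb R^\nu\to\mathbb R^\nu$ and $\tau:\mathbb R^\nu\to[-2,2]$ such that every pair of points satisfies*
$$\langle\Delta v+\bar\tau\,\Delta w,\Delta s\rangle\ge\tfrac1{25}|\Delta s|^\beta .$$

*Proof* Put $\theta=\beta-1$, $\lambda=2^{13}$ and $\kappa=\lambda^{-\theta/2}\le1/64$. Indices of coordinates and of basis vectors are read modulo $\nu$. For $j\ge0$, let
$$\tau_j=\kappa^j\cos(\lambda^js_j),\qquad w_j=\kappa^j\sin(\lambda^js_j).$$
With $R=\frac12\sum_{j<0}\lambda^{j(1-\theta)}$, define the uniformly convergent series
$$\tau=\sum_j\tau_j,\qquad w=\sum_jw_je_j,\qquad v=Rs-\sum_j\Big(\tfrac12\tau_j+\sum_{i<j}\tau_i\Big)w_je_j .$$
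Write $\delta=\Delta s$. We have $\Delta(fg)=\bar f\Delta g+\bar g\Delta f$ and $\bar\tau_j\Delta w_j-\bar w_j\Delta\tau_j=\lambda^{-j\theta}\sin(\lambda^j\delta_j)$. Therefore $\langle\Delta v+\bar\tau\Delta w,\delta\rangle=I_1+I_2$, where
$$I_1=R|\delta|^2+\frac12\sum_{j\ge0}\lambda^{-j\theta}\delta_j\sin(\lambda^j\delta_j),\qquad I_2=\sum_{i>j}\bar\tau_i\,\Delta w_j\,\delta_j-\sum_{i<j}\Delta\tau_i\,\bar w_j\,\delta_j .$$

Let $z$ run through a two-sided geometric progression of positive numbers with ratio $\lambda^\nu$. Then $z^{1-\theta}$ doubles at each step, so $1\le\sum_{z\le1}z^{1-\theta}\le2$. Also $\sum_{z>a}z^{-\theta}\le a^{-\theta}/(1-2^{-12})$. Since $\sin z\ge z\sin1$ on $[0,1]$ and $\sin z\ge0$ on $[1,\pi]$, we obtain
$$\sum_zz^{-\theta}\sin z\ge\sin1-\frac{\pi^{-12/13}}{1-2^{-12}}>\frac25,\qquad \sum_zz^{-\theta}\min\{2,z\}<5.\tag{8}$$

Put $\Sigma=\sum_{l=1}^\nu|\delta_l|^\beta\ge|\delta|^\beta$. By the choice of $R$, replacing $R|\delta|^2$ in $I_1$ by the terms of the series with $j<0$ does not increase $I_1$. Applying (8) to $z=\lambda^j|\delta_j|$ in each residue class with $\delta_j\ne0$ gives $I_1\ge\Sigma/5$.

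Next, $|\bar\tau_j|,|\bar w_j|\le\kappa^j$ and $|\Delta\tau_j|,|\Delta w_j|\le\kappa^j\min\{2,\lambda^j|\delta_j|\}$. By (8) and Hölder's inequality, the terms of $I_2$ with $|i-j|=p$ have total absolute value at most
$$5\kappa^p\sum_{l=1}^\nu|\delta_l|^\theta(|\delta_l|+|\delta_{l+p}|)\le10\kappa^p\Sigma.$$
Hence $|I_2|\le\frac{10}{63}\Sigma$. Finally, $\frac15-\frac{10}{63}>\frac1{25}$. □

**Theorem 3.6** *Let $2\le k<n$ and $\nu=\lceil(n-k)/(k-1)\rceil$. Every convex body in $\mathbb R^n$ carries an operator with $k$ continuous branches that is $(2-\frac1{13\nu})$-monotone. It is therefore $\alpha$-stable with*
$$\alpha=\frac{13\nu}{26\nu-1}>\frac12 .$$

*Proof* Append zero coordinates to write $s\in\mathbb R^m$ as $(s^1,\dots,s^{k-1})\in(\mathbb R^\nu)^{k-1}$. Choose $c^1,\dots,c^k\in\mathbb R^{k-1}$ whose convex hull contains $[-2,2]^{k-1}$. Define
$$(P_su)_i=\sum_{g=1}^{k-1}\big\langle v(s^g)+c^i_g\,w(s^g),\,u^g\big\rangle,\qquad u\in\mathbb R^m.$$
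For any pair of points, the vector $(\bar\tau(s^g))_g$ is a convex combination of the $c^i$. By Lemma 3.5, the same combination of the coordinates of $\Delta P\Delta s$ is at least $\frac1{25}\sum_g|\Delta s^g|^\beta\ge\frac1{25}|\Delta s|^\beta$. Apply Lemmas 2.3 and 2.2(a) on a cube containing the body. □

The gain over $1/2$ requires finite dimension.

**Proposition 3.7** *Let $X$ be infinite-dimensional, and let $E$ have nonempty interior. If an operator on $E$ is $\alpha$-stable and has rank at most $k<\infty$, then $\alpha\le1/2$.*

*Proof* We may assume that $E$ contains the closed unit ball. Use (1) with $\beta=1/\alpha$. By Dvoretzky's theorem [17], for every $n$ there is an $n$-dimensional subspace $X_n$ with a Euclidean norm satisfying $\|u\|\le|u|\le2\|u\|$. Let $\Pi_x$ be the orthogonal projection of $X_n$ with kernel $V(x)\cap X_n$. It has rank at most $k$, and $d(u,V(x))\le|\Pi_xu|$ for $u\in X_n$.

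In orthonormal coordinates, choose $x$ uniformly from $\{\pm n^{-1/2}\}^n$. Obtain $y$ by changing each sign independently with probability $p\in(0,1)$. Given $x$, the vector $y-x$ has mean $-2px$ and covariance $4p(1-p)I/n$. Thus
$$\mathbb E|\Pi_x(y-x)|^2\le4p^2+4pk/n.$$
The law of $(x,y)$ is symmetric, so (1) gives
$$h2^{-\beta}\,\mathbb E|x-y|^\beta\le4\sqrt{p^2+pk/n}.$$
As $n\to\infty$, the bounded variable $|x-y|^2$ tends to $4p$ in probability. Hence $hp^{\beta/2}\le4p$ for all $p\in(0,1)$, which forces $\beta\ge2$. □

It remains to show that the dimension bound in Theorem 3.2 is attained. Write $[M]=\{0,\dots,M-1\}$.

**Lemma 3.8** *For integers $M\ge W\ge1$, there is an $O(1)$-Lipschitz map $\phi:[M]^k\to[W]^m$ whose fibers have $O(\log(2W)\max\{1,M^k/W^m\})$ elements. The constants depend only on $k$ and $m$.*

*Proof* Let $G$ be a random $m\times k$ matrix with independent entries uniform in $[0,1]$. The map $\phi(u)_l=\lfloor d((Gu)_l,W\mathbb Z)\rfloor$ is $O(1)$-Lipschitz on the lattice.

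Let $N$ count the $v\in\mathbb Z^k$ with $\|v\|_\infty<M$ and $d((Gv)_l,W\mathbb Z)\le1$ for all $l$. Split a fiber according to the signs of the least absolute residues of the $(Gu)_l$ modulo $W$. Differences within one part are counted by $N$, so the fiber has at most $2^mN$ elements.

A vector with $\|v\|_\infty=p\ge1$ is counted with probability $O(\min\{p,W\}^{-m})$. Therefore
$$\mathbb EN=O\Big(1+M^k/W^m+\sum_{p\le W}p^{k-1-m}\Big).$$
Since $W^{k-m}\le M^k/W^m$, some $G$ gives the stated bound. □

**Theorem 3.9** *Let $2\le k<n$ and $k/(k+1)\le\alpha<1$. The largest Hausdorff dimension of a bounded set in $\mathbb R^n$ carrying an $\alpha$-stable operator of rank at most $k$ is*
$$k+(1-\alpha)\min\Big\{\frac{k(n-k+1)}{\alpha},\ (k+1)(n-k)\Big\}.$$
*It is attained by a compact set and a $1/\alpha$-monotone operator with $k$ continuous branches.*

*Proof* Put $\beta=1/\alpha$, so that $0<\theta\le1/k$. The stated number is $\min\{Q_1,Q_2\}$, and Theorem 3.2 gives the upper bound.

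Step 1: Construction. For $j\ge1$, let
$$B_j=\lceil2^{\theta j}\rceil,\qquad W_j=\lceil j2^{(1-k\theta)j}\rceil,\qquad M_j=B_j^{k+1}W_j,$$
and take $\phi_j:[M_j]^k\to[W_j]^m$ from Lemma 3.8. For a large constant $\Gamma$, put $a_0=b_0=1$ and
$$a_{j,i}=\frac{a_{j-1}}{(\Gamma B_j)^i}\quad(1\le i\le k),\qquad a_j=\frac{a_{j,k}}{\Gamma W_j},\qquad b_j=\frac{b_{j-1}}{\Gamma B_j}.$$
For fixed $\Gamma$,
$$\log_2a_j=-\tfrac12j^2-\log_2j!+O(j),\qquad\log_2b_j=-\tfrac\theta2j^2+O(j).\tag{9}$$
In particular, $\inf_ja_jb_j/a_{j-1}^\beta>0$.

A *code* chooses, at each stage $j$, vectors $d_{j,1},\dots,d_{j,k}\in[B_j]^m$ and $u_j\in[M_j]^k$. Let $P_j$ be the matrix whose $i$th row is $\sum_{p\le j}b_pd_{p,i}$. Define
$$\sigma_j=\sum_{i=1}^ka_{j,i}d_{j,i}+a_j\phi_j(u_j),\qquad s=\sum_j\sigma_j,\qquad t=\sum_j(a_jb_ju_j+P_j\sigma_j),\qquad P=\lim_jP_j.$$
Let $E$ be the set of all resulting points $(s,t)$.

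Step 2: Monotonicity. In this step the constants in $O(\cdot)$ depend only on $n$. In the expansion of $s$, the terms after the one with coefficient $a$ sum to $O(a/\Gamma)$. Similarly, $P-P_j=O(b_j/\Gamma)$ and $\sum_{p>j}a_pb_p|u_p|=O(a_jb_j/\Gamma)$.

Let two codes first differ at stage $j$, and let $x,y$ be their points. Then $|x-y|=O(a_{j-1})$.

Case 1. Some $d_{j,i}$ differs. For the least such $i$, we have $\Delta s=a_{j,i}(\Delta d_{j,i}+O(1/\Gamma))$, and row $i$ of $\Delta P$ is $b_j(\Delta d_{j,i}+O(1/\Gamma))$. Hence $\Phi_i\ge a_jb_j/2$ for large $\Gamma$.

Case 2. Only $u_j$ differs. Then $P_j$ is common to both codes, and
$$|\Delta s|=O(a_j|\Delta u_j|),\qquad \Delta t-P_j\Delta s=a_jb_j(\Delta u_j+O(1/\Gamma)).$$
Since $P-P_j=O(b_j/\Gamma)$ for both codes, we get $\|\omega\|_\infty-\|\Phi\|_\infty\ge a_jb_j/2$ for large $\Gamma$.

In both cases the expression for $\Theta$ in (2) is at least $a_jb_j/2$. It is also $O(|x-y|)$, so
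$$|x-y|\ge c\,a_jb_j\tag{10}$$
for some $c>0$. The map from the compact space of codes onto $E$ is thus continuous and injective. So $E$ is compact and $P$ is a continuous function on $E$. Since $a_jb_j$ is at least a fixed multiple of $a_{j-1}^\beta$, the operator $T_P$ is $\beta$-monotone.

Step 3: Dimension. Let $\mu$ be the image on $E$ of the uniform product measure on codes. Let $U\subset E$ have small diameter $r>0$. Take the largest $j$ with $r<a_j/2$ and the largest $i$ with $r<ca_ib_i$. By (9),
$$j^2/2\sim\beta i^2/2\sim\log_2(1/r).$$

By (10), the codes of all points of $U$ agree up to stage $i$. They also share all $d_{p,l}$ and all $\phi_p(u_p)$ for $p\le j$. Indeed, a first difference in the expansion of $s$, at coefficient $a$, forces $|\Delta s|\ge a/2$.

Stage $p$ has $B_p^{km}M_p^k=2^{Q_1p+o(p)}$ choices. The fibers of $\phi_p$ have at most $2^{(Q_1-m)^+p+o(p)}$ elements. Consequently,
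$$\mu(U)\le2^{-Q_1j^2/2+(Q_1-m)^+(j^2-i^2)/2+o(j^2)}=r^{\,Q_1-(Q_1-m)^+\theta/\beta-o(1)}.$$
Since $Q_2=Q_1-(Q_1-m)\theta/\beta$, the last exponent tends to $\min\{Q_1,Q_2\}$. Summing this estimate over any fine cover of $E$ gives $\dim_HE\ge\min\{Q_1,Q_2\}$. □

## 4 Applications

### 4.1 Quasi-variational inequalities

Theorem 4.1 of [10] concerns the set $E$ of points satisfying $x\in K(x,\lambda)$ for some $\lambda$ near $\lambda_0$. It assumes that $E$ and $T$ are bounded and that $T(\cdot,\mu)$ is $\beta$-monotone on $E$. It also requires $\beta=\alpha_1$, where $\alpha_1$ is the Hölder exponent of $K$ in $x$. Our results restrict when these hypotheses can hold.

**Corollary 4.1** *Under these hypotheses, let $X=\mathbb R^n$, and let $T(\cdot,\mu_0)$ have rank at most $k$, where $1\le k<n$.*

(i) *If $\alpha_1\le1$, then $\dim_HE\le k$.*

(ii) *If $E$ has positive outer measure, then $\alpha_1\ge1+1/k$, with strict inequality for $k\ge2$.*

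*Proof* Apply Lemma 2.2(a) and Theorem 3.2. For (i), let $\beta\downarrow1$. For (ii), note that $Q_2\le n$ when $\beta\le1+1/k$. □

In case (ii), subdividing a segment contained in $E$ shows that the closure of $K(\cdot,\lambda)$ is constant along it.

### 4.2 Common solutions of variational inequalities

Take $Y=\mathbb R$ and $C=\mathbb R_+$. For an operator with $k$ branches, $S(K)$ is the set of common solutions of $k$ scalar variational inequalities.

**Corollary 4.2** *Let $2\le k<n\le2k$, and let $E\subset\mathbb R^n$ be a convex body. There are bounded vector fields $T_1,\dots,T_k$ on $E$ with the following properties.*

(i) *If compact convex sets $K(\lambda)\subset E$ are Lipschitz in $\lambda$ for the Hausdorff distance, then the common solution is unique whenever it exists. On the set of parameters where it exists, it is Hölder continuous of every order below $k/(k+1)$.*

(ii) *Every interior point of $E$ is the common solution for some convex body $K\subset E$.*

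*Proof* Theorem 3.4(c) gives (i). For (ii), intersect a small closed ball about $x$ with the half-spaces $\langle T_i(x),y-x\rangle\ge0$. The intersection has nonempty interior because the $T_i(x)$ are linearly independent. □

For example, in $\mathbb R^3$ and $\mathbb R^4$ two inequalities can have every stability exponent below $2/3$ on a convex body, while a single inequality cannot exceed $1/2$.

## 5 Conclusions

For operators of rank at most $k$, with $2\le k<n$, the critical stability exponent on sets of positive measure in $\mathbb R^n$ is $k/(k+1)$, and it is not attained. The scalarized monotonicity condition of [10] reaches every smaller exponent. For exponents in $[k/(k+1),1)$, it also reaches the largest possible dimension of the domain.

On convex bodies we have determined the critical exponent for $n\le2k$, allowing discontinuous operators. If $n>2k$, or if continuous branches are required, we have shown only that it lies between the exponent of Theorem 3.6 and $k/(k+1)$. Its exact value in those cases remains open.
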